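# Standard errors for ridge quantile regression in proportional dimension by loss perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbing an *M*-estimator and recording the change in each observation's loss gives standard errors when the loss is smooth and the dimension is fixed. We remove both restrictions for quantile regression with a fixed positive ridge penalty. The dimension is proportional to the sample size, the covariates are sub-Gaussian and satisfy a small-ball condition, and the conditional log-density of the response has a bounded second derivative. No regression model is assumed. We construct a variance estimator from the loss differences between two fits and an explicit correction for the interaction between observations. It is consistent for any prespecified linear functional of the estimator. If the response is tight and the corresponding covariate is nondegenerate, the studentized functional, centered at its mean, is asymptotically standard normal. The proof replaces smoothness of the loss by a change of measure on the responses.

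**Keywords:** Covariance estimation; Loss perturbation; Proportional asymptotics; Quantile regression

## 1. Introduction

An *M*-estimator minimizes a sum of individual losses, and inference requires its standard error. With a smooth loss and few parameters, the sandwich formula supplies one. Zhou et al. (2022) showed that this formula can be computed from loss values alone. They perturb the estimator and use the squared changes of the individual losses in place of squared scores. Their theory requires three derivatives and a fixed dimension, and they name quantile regression as an open direction.

For a fixed dimension $p$, nonsmoothness can be handled by kernel estimation, resampling, or numerical differentiation with a suitable step (Powell, 1991; Parzen et al., 1994; Hong et al., 2015). Normal approximations persist when $p$ grows much more slowly than the sample size $N$ (He and Shao, 2000). These results approximate the estimator by a sum of independent terms. When $p$ is proportional to $N$, interactions between observations contribute at leading order. The usual sandwich, jackknife and bootstrap variances then fail even for least squares (Cattaneo et al., 2018; El Karoui and Purdom, 2018).

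Several results are available in this regime. For least squares, the sandwich can be repaired by a linear system involving squared entries of a projection matrix (Hartley et al., 1969; Cattaneo et al., 2018; Dobriban et al., 2018). Lei et al. (2018) proved coordinatewise normality in linear models with smooth, strongly convex losses. Bellec (2022) obtained data-driven intervals in single-index models with Gaussian covariates and losses with Lipschitz derivatives. The closest normality result is that of Louart (2026). It covers linear functionals of ridge estimators, assumes a smooth loss and a Poincaré inequality, and normalizes by the unknown standard deviation. For nonsmooth losses, first-order limits are known under Gaussian designs (Thrampoulidis et al., 2018; Bai et al., 2021). To our knowledge, there is no normal limit for a general linear functional of a quantile regression estimator under non-Gaussian proportional designs, and no consistent standard error.

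We obtain both for ridge quantile regression, under Conditions (C1)–(C3) below and, for normality, a nondegeneracy condition. The method has two steps. First, we add a small linear term to the objective and show that the change in the minimized loss has the same fluctuations as the functional of interest. Second, we estimate the variance of this change by the sample variance of the individual loss differences, minus an interaction term. Refitting with a linear term is also used by Parzen et al. (1994) and Kallus and McInerney (2022).

The results have two notable features. They hold for each prespecified direction, including directions that carry the signal. They also allow discrete and mixture designs, nonlinear regression functions, heteroscedasticity and Cauchy errors. The main technical idea is that, with a ridge penalty, one observation affects the other residuals exactly as a shift of their responses would. This shift has bounded norm, so its likelihood ratio has bounded moments. That fact replaces the third derivatives used in the leave-one-out method of El Karoui (2018).

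Section 2 presents the estimator and the main results. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the Appendices.

## 2. Methodology

### 2.1. From the estimator to the minimized loss

Let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le N$, be independent copies of $(X,Y)$, whose law may depend on $N$. Fix $\alpha\in(0,1)$ and $\lambda>0$. The check loss is $\rho(r)=\max_{\alpha-1\le s\le\alpha}sr$. For a deterministic unit vector $a$, define
$$
V(t)=\min_\theta\Big[\sum_{i=1}^N\{\rho(Y_i-X_i^\top\theta)-\rho(Y_i)\}+\frac{N\lambda}2\|\theta\|^2-Nt\,a^\top\theta\Big],
$$
and let $\hat\theta(t)$ be the minimizer. The estimator of interest is $\hat\theta=\hat\theta(0)$, and we wish to estimate
$$
\sigma_N^2=N\operatorname{var}(a^\top\hat\theta).
$$
We use the following conditions, in which $c,C>0$ do not depend on $N$.

**(C1)** We have $cN\le p\le CN$, and $E\exp\{(w^\top X)^2/C\}\le2$ for every unit vector $w$.

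**(C2)** For every $q>0$, $P(\|\Pi X\|^2\le c\operatorname{rank}\Pi)=O(N^{-q})$ uniformly over orthogonal projections $\Pi$ of rank at least $N^{1/2}$.

**(C3)** Given $X$, the response has a positive density $f(y\mid X)$ with $|\partial_y^2\log f(y\mid X)|\le C$.

Since $dV/dt=-Na^\top\hat\theta(t)$, we have
$$
\frac{V(0)-V(\tau)}{\tau\sqrt N}=\frac1\tau\int_0^\tau\sqrt N\,a^\top\hat\theta(t)\,dt. \tag{2.1}
$$
We shall take $\tau\gg N^{-1/2}$, so the mean of the integrand can move by many standard deviations. Its fluctuations nevertheless hardly change.

**Proposition 1.** *Assume (C1)–(C3) and $N^{-1/2}\le\tau\le1$. For every $\epsilon>0$, we have $\sigma_N^2=O(N^\epsilon)$ and*
$$
\sup_{0\le t\le\tau}N\operatorname{var}\{a^\top\hat\theta(t)-a^\top\hat\theta(0)\}=O(N^\epsilon\tau).
$$

It therefore suffices to estimate the covariance function of $V$.

### 2.2. Asymptotic variance for a linear functional

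Put $x_i=X_i/\sqrt{N\lambda}$. Let $A(t)$ be the set of observations with zero residual at $\hat\theta(t)$, which we call *active*. The optimality condition is
$$
N\{\lambda\hat\theta(t)-ta\}=\sum_i\psi_i(t)X_i,\qquad \psi_i(t)\in\partial\rho\{Y_i-X_i^\top\hat\theta(t)\}.
$$
The multipliers $\psi_i(t)$ are almost surely unique. For an index set $\mathcal I$, let $G_{-\mathcal I}(t)$ be the projection onto the orthogonal complement of $\{x_j:j\in A(t)\setminus\mathcal I\}$. Define
$$
h_i(t)=x_i^\top G_{-i}(t)x_i,\qquad d_i(t)=\frac{1\{i\in A(t)\}}{h_i(t)},\qquad Q_{ij}(t)=x_i^\top G_{-ij}(t)x_j\quad(i\ne j),
$$
with $Q_{ii}(t)=0$. These quantities require no refitting. The adjusted loss of observation $i$ is
$$
\ell_i(t)=\rho\{Y_i-X_i^\top\hat\theta(t)\}-\rho(Y_i)+h_i(t)\psi_i^2(t)/2 .
$$
It approximates the change in $V(t)$ caused by adding that observation. The sample variance of the $\ell_i(t)$ is thus a jackknife estimate, and it overcounts interactions (Efron and Stein, 1981).

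To remove the excess, take two values $t,t'$ and set
$$
\pi_i=\psi_i(t)\psi_i(t'),\qquad K_{ij}=Q_{ij}(t)Q_{ij}(t'),\qquad W=\operatorname{diag}\{d_i(t)d_i(t')\}.
$$
With $\bar\ell$ denoting the sample mean, define
$$
\hat C(t,t')=\frac1N\sum_i\{\ell_i(t)-\bar\ell(t)\}\{\ell_i(t')-\bar\ell(t')\}-\frac1{2N}\pi^\top(I+KW)^{-1}K\pi . \tag{2.2}
$$
We set $\hat C=0$ if the inverse does not exist.

**Proposition 2.** *Assume (C1)–(C3), and let $t,t'\in[0,1]$ be deterministic, possibly depending on $N$. Then $I+KW$ is invertible with probability tending to one, and for every $\epsilon>0$,*
$$
\hat C(t,t')=N^{-1}\operatorname{cov}\{V(t),V(t')\}+O_p(N^{-1/8+\epsilon}).
$$

This leads to the variance estimator
$$
\hat\sigma^2=\tau^{-2}\{\hat C(\tau,\tau)-2\hat C(\tau,0)+\hat C(0,0)\}.
$$

**Theorem 1.** *Assume (C1)–(C3), and let $\tau=N^{-b}$ with $0<b<1/16$. For every sequence of deterministic unit vectors $a$ and every $\epsilon>0$,*
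$$
\hat\sigma^2-\sigma_N^2=O_p\{N^\epsilon(N^{-b/2}+N^{2b-1/8})\}.
$$

**Theorem 2.** *Assume in addition that $E(a^\top X)^2\ge c$ and that the laws of $Y$ are tight as $N\to\infty$. Then $\hat\sigma^2/\sigma_N^2\to_p1$ and*
$$
\sqrt N\,a^\top(\hat\theta-E\hat\theta)/\hat\sigma\to_dN(0,1).
$$

**Remark.** The first term of (2.2) contributes to $\hat\sigma^2$ the sample variance of $\{\ell_i(\tau)-\ell_i(0)\}/\tau$. This is the counterpart of the squared loss differences of Zhou et al. (2022). Each direction needs one additional fit. Covariances between two functionals follow by polarization.

## 3. Examples

**Example 1** *(Covariates).* Let $X=\mu+M\xi$, where $\|\mu\|$ is bounded and $\xi$ has independent, standardized, uniformly sub-Gaussian entries. Suppose that the singular values of the $p\times p$ matrix $M$ are bounded above, and that all but boundedly many are bounded below. If $p\asymp N$, then (C1) holds, and (C2) follows from the concentration of $\|\Pi M\xi\|$ around $\|\Pi M\|_F$ (Rudelson and Vershynin, 2013). This allows binary covariates and an intercept. Both conditions are preserved by mixtures with common constants, so $\|X\|^2/N$ need not concentrate.

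**Example 2** *(Responses).* Condition (C3) holds for $Y=\mu(X)+s(X)\varepsilon$, where $\mu$ and $s\ge c$ are arbitrary measurable functions. The independent error $\varepsilon$ may be normal, logistic or Student $t$, including Cauchy.

**Example 3** *(Size of the correction).* Take $\alpha=1/2$, $\lambda=1$, $X\sim N(0,I_p)$ and $p/N\to\gamma$. Let $Y\sim N(0,N^{10})$ be independent of $X$. Outside an event of negligible contribution, no observation is active, $\psi_i=\operatorname{sign}(Y_i)/2$, and $V(0)=-\|\sum_i\psi_ix_i\|^2/2$. The last expression is distributed as $-\chi_p^2/8$, so $N^{-1}\operatorname{var}V(0)\to\gamma/32$. The two terms of (2.2) converge to $\gamma/16$ and $\gamma/32$. Without the correction, this variance would be overestimated by a factor of two.

## 4. Discussion

Individual loss differences, once corrected for interactions, give consistent standard errors for ridge quantile regression in proportional dimension. Three limitations remain. First, the proof needs a fixed positive penalty on every coefficient, so unpenalized quantile regression is not covered. Second, the intervals cover $E(a^\top\hat\theta)$, and bias is not estimated. This mean is zero when $a$ selects a covariate whose sign can be reversed without changing the law of $(X,Y)$, and Theorem 2 then gives a valid Wald test. Third, we have not optimized the rates or studied finite-sample performance.

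## Appendix

Appendix A contains three lemmas. Appendices B and C prove the propositions, and Appendix D proves the theorems.

Rescaling $X$, $\theta$ and $t$ by constants reduces the problem to $\lambda=1$. Put $\beta=\sqrt N\theta$ and $z_i=(x_i,y_i)$, where $y_i=Y_i$. Let $\mathbf X$ have rows $x_j^\top$. A *fresh* point $z=(x,y)$ is an independent copy of $z_i$. The operators $E_z$ and $E_i$ integrate only over $z$ and $z_i$, respectively. Constants may change from line to line.

An event is *overwhelming* if its complement has probability $O(N^{-q})$ for every $q$. We use two order symbols.

- $U\prec r$ means that, for every $\epsilon>0$, $|U|\le N^\epsilon r$ on an overwhelming event. We also write $U=O_\prec(r)$.
- $U=O_2(r)$ means that, for every $\epsilon>0$, the second moment of $U$ on an overwhelming event is $O(N^\epsilon r^2)$.

For vectors, these refer to the norm. Note that $O_2(r)O_\prec(r')=O_2(rr')$. All bounds are uniform in indices and deterministic parameters. Every variable that we integrate has moments polynomial in $N$, so the exceptional events can be ignored in integrals.

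By (C1) and a standard net argument, there is an overwhelming event $\Omega$ on which the matrix of all the $O(N)$ scaled covariates in use has bounded operator norm. If $w$ and $M$ are independent of $x$, then
$$
x^\top w\prec N^{-1/2}\|w\|,\qquad E_z\|Mx\|^2\le C\|M\|_F^2/N .
$$
We use the Efron–Stein inequality in the form $\operatorname{var}U\le\sum_iE(U-U^{(i)})^2$, where $U^{(i)}$ is any variable not depending on $z_i$.

## Appendix A. Useful lemmas

Let $\varsigma=\partial_y\log f$. Condition (C3) gives $|\log\{f(y+w)/f(y)\}-w\varsigma|\le Cw^2/2$. Integrating the resulting lower bound for $f(y+w)$ over $y$, and separately over $w$, yields
$$
E(e^{w\varsigma}\mid X)\le e^{Cw^2/2},\qquad f\le C^{1/2}e^{-\varsigma^2/(2C)}. \tag{A.1}
$$
Hence $f$ and $\partial_yf$ are bounded. For a vector $w$, put $\Lambda(w)=\prod_jf(y_j+w_j\mid X_j)/f(y_j\mid X_j)$. Then
$$
\sup_{|s|\le1}\Lambda(sw)\le\exp\Big(\Big|\sum_jw_j\varsigma_j\Big|+C\|w\|^2\Big). \tag{A.2}
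$$
If $w$ is determined by the covariates and has bounded norm, every conditional moment of the right side is bounded.

A *problem* consists of a set $J$ of $N-O(1)$ observations and a *tilt* $v$. Its objective is
$$
\sum_{j\in J}\{\rho(y_j-x_j^\top\beta)-\rho(y_j)\}+\|\beta\|^2/2-v^\top\beta .
$$
The tilt is a deterministic vector of norm $O(\sqrt N)$ plus boundedly many terms $sx$. Here $s\in[-1,1]$ is deterministic and $x$ is an *outside* covariate, meaning one from an observation not in $J$. Section 2 corresponds to $v=t\sqrt Na$.

Write $\beta(v)$, $V(v)$ and $A(v)$ for the minimizer, minimum and active set. Let $G(v)$ project onto the orthogonal complement of the active covariates. A superscript $(i)$ means that observation $i$ is deleted and the problem is solved again. A subscript $-i$ only removes $x_i$ from the span, as in Section 2.

The map $\beta(\cdot)$ is monotone and 1-Lipschitz, and $\nabla V=-\beta$. The optimality condition $\beta=v+\sum_j\psi_jx_j$ gives
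$$
\beta(v)=\beta^{(i)}(v+\psi_ix_i),\qquad G_{-i}(v)=G^{(i)}(v+\psi_ix_i). \tag{A.3}
$$
The function $u_i(s)=x_i^\top\beta^{(i)}(v+sx_i)$ is nondecreasing and $\|x_i\|^2$-Lipschitz, and it does not involve $y_i$. Moreover,
$$
i\in A\iff u_i(\alpha-1)\le y_i\le u_i(\alpha), \tag{A.4}
$$
and in that case $y_i=u_i(\psi_i)$.

Since the responses have densities, the active covariates are almost surely linearly independent, and their multipliers lie in $(\alpha-1,\alpha)$. The active set is then locally constant in $v$, and $\beta(\cdot)$ has derivative $G$. By Fubini's theorem, this derivative may be integrated along the segments used below. With $g_j=G_{-j}x_j$, linear algebra gives
$$
I-G=\sum_jd_jx_jg_j^\top,\qquad G=G_{-j}-d_jg_jg_j^\top . \tag{A.5}
$$

**Lemma 1.** *Bounds $O_\prec(r)$ and $O_2(r)$, with deterministic $r\ge N^{-C}$, are preserved by the following operations.*

*(i) In a function of the covariates and the active sets of several problems with the same $J$, add the same term $sx$ to every tilt.*

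*(ii) In a family $H(s)$ that does not involve $y_i$ and satisfies the bound uniformly in $s$, substitute $s=\psi_i$.*

**Proof.** Completing the square shows that
$$
\beta(v+sx;\,y)=sx+\beta(v;\,y-s\mathbf Xx),
$$
and the two problems have the same residuals. Operation (i) therefore multiplies the conditional density of the responses by $\Lambda(s\mathbf Xx)$. On $\Omega$, this factor has bounded moments by (A.2). This proves (i).

For (ii), condition on everything except $y_i$. By (A.4), the law of $\psi_i$ has atoms at $\alpha-1$ and $\alpha$ and a density at most $C\|x_i\|^2$ between them. Integrating the assumed bound proves the claim. ∎

**Lemma 2.** *For a deterministic tilt, $N/\operatorname{rank}G\prec1$.*

**Proof.** Condition on the covariates and work on $\Omega$. Partition the response space into cells according to $A$ and the signs of the other residuals, in the spirit of Koenker and Bassett (1978). On each cell,
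$$
y=\mathbf Xv+\mathbf X\mathbf X^\top\psi+r .
$$
The free parameters are $\psi_A\in(\alpha-1,\alpha)^A$ and the residuals $r_{A^c}$, which range over an orthant. This parametrization is injective, with Jacobian $\det(\mathbf X_A\mathbf X_A^\top)$.

For $l\in A$, replace $(\psi_l,r_l)=(\psi_l,0)$ by $(\alpha,\alpha-\psi_l)$ and keep the other parameters fixed. The image lies in a cell with active set $A\setminus\{l\}$. The response vector has moved by $(\alpha-\psi_l)w_l$, where $w_l$ is $\mathbf Xx_l$ plus the $l$th coordinate vector. The ratio of the old Jacobian to the new one is $x_l^\top Gx_l$, evaluated in the new cell. For each $l$ the map is injective.

Put $P_k=P(|A|=k)$ and $\Lambda_*=\max_l\sup_{|s|\le1}\Lambda(sw_l)$. Changing variables and summing over cells and $l$ gives
$$
kP_k\le E\Big[1\{|A|=k-1\}\Lambda_*\sum_lx_l^\top Gx_l\Big]\le C(p-k+1)E[1\{|A|=k-1\}\Lambda_*].
$$
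By (A.2), $\Lambda_*\prec1$. Fix $\epsilon\in(0,1)$ and $q>0$. Since $p\ge cN$, for large $N$ and all $k\ge p-2N^{1-\epsilon}$ we obtain $P_k\le P_{k-1}/2+N^{-q}$. Iterating shows that $\operatorname{rank}G=p-|A|\ge N^{1-\epsilon}$ on an overwhelming event. ∎

**Lemma 3.** *Let $w$ be deterministic or determined by outside covariates, with $\|w\|\prec1$.*

*(i) We have $1/h_j\prec1$ and $g_j^\top w\prec N^{-1/2}$.*

*(ii) For an outside covariate $x$ and $|s|\le1$,*
$$
\{G(v+sx)-G(v)\}w=O_2(N^{-1/4}),\qquad\|G(v+sx)-G(v)\|_F=O_2(N^{1/4}).
$$

*(iii) If $w$ is a deterministic unit vector, $cN^{-1/2}\le\tau\le C$ and $0\le t\le\tau$, then*
$$
\{G(v+t\sqrt Nw)-G(v)\}w=O_2(\tau^{1/2}).
$$

**Proof.** Delete observation $j$ and remove all covariates from the tilt. Then $x_j$ is independent of $(G^{(j)},w)$. Lemma 2, (C1) and (C2) give
$$
1/(x_j^\top G^{(j)}x_j)\prec1,\qquad x_j^\top G^{(j)}w\prec N^{-1/2}.
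$$
By Lemma 1(i), these bounds hold at the tilt $v+sx_j$. Lemma 1(ii) and (A.3) now prove (i).

Consider two problems with active sets $A,\tilde A$ and projections $G,\tilde G$. Let $G_\cap$ be the projection associated with $A\cap\tilde A$. By (A.5),
$$
G_\cap w-Gw=G_\cap\sum_{j\in A\setminus\tilde A}d_jx_jg_j^\top w .
$$
Apply (i) to this identity and to its counterpart for $\tilde G$. Since $G_\cap-G$ and $G_\cap-\tilde G$ are projections, we obtain
$$
\|(G-\tilde G)w\|^2\prec|A\triangle\tilde A|/N,\qquad\|G-\tilde G\|_F^2\le2|A\triangle\tilde A|.
$$

It remains to bound $E|A\triangle\tilde A|$. Move the tilt in the direction $\omega=x$ for (ii), or $\omega=w$ for (iii). Observation $j$ can change status only if an endpoint in (A.4) meets $y_j$. These endpoints do not involve $y_j$. Their speeds have the form $x_j^\top G^{(j)}\omega$, which is $O_\prec(N^{-1/2})$ by the first paragraph. As $f$ is bounded, $E|A\triangle\tilde A|\prec N^{1/2}$ in case (ii) and $E|A\triangle\tilde A|\prec N\tau$ in case (iii). ∎

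## Appendix B. Proof of Proposition 1

Let $v$ be any deterministic tilt and $w$ a deterministic unit vector. Put
$$
F_t=w^\top\beta(v+t\sqrt Nw),\qquad b_t(s)=w^\top G^{(i)}(v+t\sqrt Nw+sx_i)x_i .
$$
By (A.3), $F_t-F_t^{(i)}=\int_0^{\psi_i(t)}b_t(s)\,ds$. At $s=0$, independence and Lemma 3(iii) give
$$
b_t(s)\prec N^{-1/2},\qquad b_t(s)-b_0(s)=O_2(\tau^{1/2}N^{-1/2}).
$$
Lemma 1(i) extends both bounds to every $|s|\le1$.

Write $u_{i,t}$ for $u_i$ at parameter $t$. Its derivative in $t$ is $\sqrt Nb_t(s)\prec1$. For $s\in(\alpha-1,\alpha)$, the events $\psi_i(t)>s$ and $y_i>u_{i,t}(s)$ agree almost surely. Therefore
$$
E|\psi_i(t)-\psi_i(0)|\le C\int_{\alpha-1}^\alpha E|u_{i,t}(s)-u_{i,0}(s)|\,ds\prec\tau .
$$
By the Cauchy–Schwarz inequality, deleting observation $i$ changes $F_t-F_0$ by at most
$$
\int_{\alpha-1}^\alpha|b_t-b_0|\,ds+|\psi_i(t)-\psi_i(0)|^{1/2}\Big(\int_{\alpha-1}^\alpha b_t^2\,ds\Big)^{1/2}=O_2(\tau^{1/2}N^{-1/2}).
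$$
The Efron–Stein inequality gives $\operatorname{var}F_0\prec1$ and $\operatorname{var}(F_t-F_0)\prec\tau$. Taking $v=0$ and $w=a$ proves the proposition. ∎

For $\tau=N^{-1/2}$, Lemma 3(iii) also gives $F_\tau-F_0=w^\top G(v)w+O_2(N^{-1/4})$. We thus have, for every deterministic tilt,
$$
\|\operatorname{cov}\beta\|\prec1,\qquad\sup_{\|w\|=1}\operatorname{var}(w^\top Gw)\prec N^{-1/2}. \tag{A.6}
$$

## Appendix C. Proof of Proposition 2

Put $\delta=N^{-1/8}$. Tilts are deterministic unless displayed, and $U$ denotes a deterministic matrix with $\|U\|\prec1$.

**Step I. Deleting one observation.** Lemmas 1(ii) and 3(ii), together with (A.3), give
$$
\|G-G^{(i)}\|_F=O_2(N^{1/4}),\qquad(G_{-i}-G^{(i)})Ux_i=O_2(\delta^2). \tag{A.7}
$$
For independent fresh $x,\tilde x$, a deletion therefore changes $x^\top Gx$ by $O_2(\delta^2)$ and $x^\top UG\tilde x$ by $O_2(N^{-3/4})$. We also have
$$
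Q_{ij}\prec N^{-1/2},\qquad Q_{ij}=x_i^\top G^{(ij)}x_j+O_2(N^{-3/4})\quad(i\ne j). \tag{A.8}
$$
To see this, let $H(s,s')=x_i^\top G^{(ij)}(v+sx_i+s'x_j)x_j$. Lemma 1(i) gives $H\prec N^{-1/2}$. By Lemma 3(ii) and independence, $H(s,0)-H(0,0)$ and $H(0,s')-H(0,0)$ are $O_2(N^{-3/4})$. Lemma 1(i) gives the same bound for $H(s,s')-H(0,s')$. Applying Lemma 1(ii) first to $j$ and then to $i$ proves (A.8).

Define $\bar h(x)=x^\top(EG)x+N^{-1}$, using the problem with $N$ observations. By (A.6), $x^\top Gx=\bar h(x)+O_2(\delta^2)$ for fresh $x$. This remains true after boundedly many deletions. Lemma 2 and (C2) give $1/(x^\top Gx)\prec1$, and Markov's inequality applied to the conditional probability given $x$ yields $1/\bar h(x)\prec1$. Set
$$
e(z,m)=\max_{\alpha-1\le s\le\alpha}\{s(y-m)-s^2\bar h(x)/2\}-\rho(y).
$$
Let $\Psi(z,m)$ be the maximizer, and let
$$
D(z,m)=1\{\alpha-1\le(y-m)/\bar h(x)\le\alpha\}/\bar h(x).
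$$
Then $|e|\le|m|+\bar h$, $\partial_me=-\Psi$, and $\partial_m\Psi=-D$ almost everywhere. At a fresh point we evaluate these functions at $m=x^\top\beta\prec1$. A subscript $i$ means evaluation at $z_i$ and $m_i=x_i^\top\beta^{(i)}$.

The increment $\Delta_i=\beta-\beta^{(i)}$ has norm at most $\|x_i\|$. Hence a deletion changes $e,\Psi,D$ at a fresh point by $O_2(\delta^2)$; for $D$ this uses the boundedness of $f$. We claim that
$$
\begin{gathered}
V-V^{(i)}=e_i+O_2(\delta^2),\qquad\ell_i=e_i+O_2(\delta^2),\qquad\psi_i=\Psi_i+O_2(\delta^2),\\
d_i=D_i+O_2(\delta),\qquad\Delta_i=\Psi_iG^{(i)}x_i+O_2(\delta^2).
\end{gathered} \tag{A.9}
$$
Integrating Lemma 3(ii) gives
$$
\sup_{|s|\le1}\|\beta^{(i)}(v+sx_i)-\beta^{(i)}-sG^{(i)}x_i\|=O_2(\delta^2).
$$
Thus $\sup_s|u_i(s)-m_i-s\bar h(x_i)|=O_2(\delta^2)$. Also $h_i=\bar h(x_i)+O_2(\delta^2)$ by (A.7). The claims for $\psi_i$ and $\Delta_i$ follow from $\psi_i\in\partial\rho\{y_i-u_i(\psi_i)\}$ and (A.3). By (A.4), the indicators in $d_i$ and $D_i$ differ with probability $O_\prec(\delta^2)$. The remaining claims follow from the exact identity
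$$
V-V^{(i)}+\rho(y_i)=\max_{\alpha-1\le s\le\alpha}\Big\{sy_i-\int_0^su_i\Big\}=\rho\{y_i-u_i(\psi_i)\}+\int_0^{\psi_i}\{u_i(\psi_i)-u_i(s)\}\,ds .
$$

**Step II. Concentration.** Consider a second problem, marked by primes, whose sample may overlap the first in any way. Let $\Phi$ be one of $e$, $ee'$, $D$, $\Psi\Psi'$ or $(x^\top Ux)\Psi\Psi'$ at a fresh point. Define
$$
[\Phi]=NE_z(\Phi xx^\top).
$$
By (C1), $\|[\Phi]\|\prec1$. Call a matrix $M$ *negligible* if $\|M\|\prec1$ and $\|M\|_F=O_2(\delta\sqrt N)$. Write $M_1\approx M_2$ if the difference is negligible. For negligible $M$, (A.9) gives
$$
Mx=O_2(\delta),\qquad M\Delta_k=O_2(\delta), \tag{A.10}
$$
provided that $M$ is independent of $x$ or of $z_k$, respectively. We next show that
$$
\operatorname{var}(E_z\Phi)\prec N^{-1/2},\qquad[\Phi]^{(k)}\approx[\Phi]\approx E[\Phi]. \tag{A.11}
$$

Let $\phi(x)$ be $\Phi$ integrated over $y$ given $x$. Since $f$ and $\partial_yf$ are bounded, $\phi$ has a locally Lipschitz gradient in $(m,m')$. Its value, gradient and Lipschitz constant are $O_\prec(1)$. Let $g$ be deterministic with $Eg^2(x)=1$. Taylor's formula gives
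$$
E_z(g\phi)-E_z(g\phi^{(k)})=w^\top\Delta_k+w'^\top\Delta_k'+O_\prec(N^{-1}),
$$
where $w=E_z(g\,\partial_m\phi^{(k)}x)$ and $w'$ is defined likewise. An increment is zero if its sample omits $z_k$. The vectors $w,w'$ are independent of $z_k$ and have norm $O_\prec(N^{-1/2})$. By (A.9), the display is $O_2(N^{-3/4})$. The Efron–Stein inequality yields $\operatorname{var}E_z(g\phi)\prec N^{-1/2}$.

The kernel $\mathcal C(x,\tilde x)=\operatorname{cov}\{\phi(x),\phi(\tilde x)\}$ consequently has operator norm $O_\prec(N^{-1/2})$. Its trace is $O_\prec(1)$, so its Hilbert–Schmidt norm is $O_\prec(N^{-1/4})$. Hence
$$
E\|[\Phi]-E[\Phi]\|_F^2=N^2E\{(x^\top\tilde x)^2\mathcal C(x,\tilde x)\}\prec N^{3/4}=N\delta^2 .
$$
The same Cauchy–Schwarz argument gives $\|[\chi]\|_F^2\le CNE_z\chi^2$ for any function $\chi$. Taking $\chi=\Phi-\Phi^{(k)}$ completes (A.11).

We also need a standard averaging bound. Suppose that $T_j\prec r$ and that, for each $l\ne j$, $T_j$ is within $O_2(r\delta)$ of a variable not depending on $z_l$. Then
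$$
N^{-1}\sum_j(T_j-E_jT_j)=O_2(r\delta). \tag{A.12}
$$
Indeed, the $(j,l)$ cross moment is unchanged when $(1-E_j)(1-E_l)$ is applied to both factors, and is therefore $O_\prec(r^2\delta^2)$.

**Step III. Covariance of the minimizers.** Let the first problem use $Z=(z_1,\dots,z_N)$. Let the second use
$$
Z^{[k]}=(z_1,\dots,z_k,\tilde z_{k+1},\dots,\tilde z_N),
$$
where the $\tilde z_j$ are independent copies. For this pair, put $\Sigma_k=\operatorname{cov}(\beta,\beta')$ and $S_k=E[\Psi\Psi']$. Also put $B=I+E[D]$ and $B'=I+E[D']$. The brackets denote the matrices of Step II. We prove that
$$
B\Sigma_kB'\approx(k/N)S_k. \tag{A.13}
$$

Let $\mu(\beta)=E_z\{\Psi(z,x^\top\beta)x\}$ and $\xi_i=\Psi_ix_i-\mu(\beta^{(i)})$, so that $E_i\xi_i=0$. The Jacobian of $N\mu$ is $-[D]$, whose norm is bounded because $f$ is bounded. The optimality condition and (A.9) give
$$
B\beta=v+\sum_i\xi_i+\zeta+O_2(N^{1/4}),\qquad\zeta=N\mu(\beta)+(E[D])\beta .
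$$
By Taylor's formula, (A.10) and (A.11),
$$
\zeta-\zeta^{(i)}=(E[D]-[D]^{(i)})\Delta_i+O_\prec(N^{-1/2})=O_2(\delta).
$$
The Efron–Stein inequality, summed over coordinates, now yields
$$
B(\beta-E\beta)=\sum_i\xi_i+R,\qquad R=O_2(\delta\sqrt N).
$$

Take the covariance with $\beta'$. By (A.6), $\|\operatorname{cov}(R,\beta')\|_F\prec\delta\sqrt N$. The term $E(\xi_i\beta'^\top)$ vanishes for $i>k$ and equals $E(\xi_i\Delta_i'^\top)$ for $i\le k$. The matrix with columns $\xi_i$ has norm $O_\prec(1)$. Substituting (A.9) for the $\Delta_i'$ therefore costs $O_\prec(N^{1/4})$ in Frobenius norm. Since $\|\mu\|\le CN^{-1/2}$, the centering of the $\xi_i$ contributes $O(1)$ in total. By (A.7) and (A.11),
$$
B\Sigma_k\approx(k/N)S_k\,EG' .
$$

Finally, replace $d_jg_j$ by $D_jG^{(j)}x_j$ in the first identity of (A.5). By (A.7) and (A.9), the Frobenius error is $O_2(\delta\sqrt N)$. Taking expectations gives $I-EG\approx(E[D])EG$, that is, $B\,EG\approx I$. The transpose of this relation for the primed problem proves (A.13).

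**Step IV. Covariance of the minima.** For functions $T,T'$ of the two samples, independence gives
$$
\operatorname{cov}\{T(Z),T'(Z^{[k]})\}-\operatorname{cov}\{T(Z),T'(Z^{[k-1]})\}=E\operatorname{cov}_k\{T(Z),T'(Z^{[k]})\}, \tag{A.14}
$$
where $\operatorname{cov}_k$ is taken over $z_k$ alone. We apply this identity three times.

For the pair $(Z,Z^{[k]})$, put $c_k=E\operatorname{cov}_z(e,e')$ and $\gamma_k=E_z\operatorname{cov}(e,e'\mid z)$. By (A.11), $c_N-c_k=\gamma_N-\gamma_k+O_\prec(\delta)$. Applying (A.14) to $V,V'$ and using (A.9) gives
$$
\frac1N\operatorname{cov}(V,V')=\frac1N\sum_{k=1}^Nc_k+O_\prec(\delta)=c_N-\sum_{k=1}^N\frac{k-1}N(\gamma_k-\gamma_{k-1})+O_\prec(\delta), \tag{A.15}
$$
where both minima on the left use the sample $Z$.

Applied to the minimizers, (A.14) gives
$$
\Gamma_k:=\Sigma_k-\Sigma_{k-1}=E\operatorname{cov}_k(\Delta_k,\Delta_k').
$$
The nuclear norm of $\Gamma_k$ is $O_\prec(1)$. By (A.10), $\operatorname{tr}(M^\top\Gamma_k)\prec\delta$ for every deterministic negligible $M$.

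Lastly, $e-e^{(k)}=-\Psi^{(k)}x^\top\Delta_k+O_\prec(N^{-1})$. Thus (A.14), (A.10) and (A.11) give
$$
N(\gamma_k-\gamma_{k-1})=E\operatorname{tr}\{[\Psi\Psi']^{(k)}\operatorname{cov}_k(\Delta_k,\Delta_k')\}+O_\prec(N^{-1/2})=\operatorname{tr}(S_k\Gamma_k)+O_\prec(\delta).
$$

Define the symmetric bilinear form $\langle M_1,M_2\rangle=\operatorname{tr}(M_1^\top BM_2B')$. By (A.13), the last sum in (A.15) equals, up to $O_\prec(\delta)$,
$$
\frac1N\sum_k\langle\Sigma_k,\Gamma_k\rangle=\frac1{2N}\langle\Sigma_N,\Sigma_N\rangle+\frac1{2N}\sum_k\langle\Gamma_k,\Gamma_k\rangle .
$$
Here we used $\Sigma_0=0$. Each $B\Gamma_kB'$ is negligible, so the final term is $O_\prec(\delta)$. Write $\Sigma=\Sigma_N$, and note that $\|\Sigma\|_F\prec\sqrt N$. One more use of (A.13) gives
$$
N^{-1}\operatorname{cov}(V,V')=E\operatorname{cov}_z(e,e')-\tfrac12E(\Psi\Psi'\,x^\top\Sigma x)+O_\prec(\delta). \tag{A.16}
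$$
This has the same form as the free energy variance found by Guerra and Toninelli (2002) in a spin glass model.

**Step V. An equation for the interaction term.** From now on, both problems use $Z$. Let $s_i=x_i^\top\Sigma x_i$. We prove that
$$
s_i=\sum_jK_{ij}(\pi_j-d_jd_j's_j)+O_2(\delta). \tag{A.17}
$$

Take a fresh $x$, and put $b_j=x_j^\top G^{(j)}x$ and $b_j'=x_j^\top G'^{(j)}x$. Let $w$ be $Ux$ or $UG'x$, and let $\Phi$ be $D$ or $\Psi\Psi'$. The variables $\Phi_j(x_j^\top w^{(j)})b_j$ satisfy the hypotheses of (A.12) with $r=N^{-1}$, by Step I. Their $E_j$-expectations are $N^{-1}w^{(j)\top}[\Phi]^{(j)}G^{(j)}x$. By (A.7), (A.10) and (A.11),
$$
\sum_j\Phi_j(x_j^\top w^{(j)})b_j=w^\top(E[\Phi])Gx+O_2(\delta). \tag{A.18}
$$
Also, (A.5), (A.7) and (A.9) give
$$
w^\top x=w^\top Gx+\sum_jD_j(x_j^\top w)b_j+O_2(\delta). \tag{A.19}
$$

For $w=Ux$, these two equations yield $w^\top x=w^\top BGx+O_2(\delta)$. Apply this to the primed problem with $w=\Sigma^\top x$. Then delete observation $j$, after which $x_j$ may serve as the fresh covariate. We obtain
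$$
x^\top\Sigma B'G'x=x^\top\Sigma x+O_2(\delta),\qquad x_j^\top\Sigma B'G'^{(j)}x_j=s_j+O_2(\delta). \tag{A.20}
$$

Now take $w=\Sigma B'G'x$. The second identity in (A.5), with (A.7), (A.9) and (A.20), gives
$$
x_j^\top w=x_j^\top w^{(j)}-D_j's_jb_j'+O_2(\delta N^{-1/2}).
$$
Insert this in (A.19), and use (A.18) and (A.20). The result is
$$
x^\top\Sigma x=x^\top GB\Sigma B'G'x-\sum_jD_jD_j's_jb_jb_j'+O_2(\delta).
$$
By (A.13) and (A.10), we may replace $B\Sigma B'$ by $S_N$. Applying (A.18) with $w=G'x$ and $\Phi=\Psi\Psi'$ then gives
$$
x^\top\Sigma x=\sum_j(\Psi_j\Psi_j'-D_jD_j's_j)b_jb_j'+O_2(\delta).
$$
Drop the term $j=i$ and delete observation $i$ from all fits. By Step I, this costs $O_2(\delta)$. The relation no longer involves $z_i$, so it holds with $x=x_i$. Step I, including (A.8) and (A.9), turns it into (A.17).

**Step VI. Invertibility.** We show that $K$ is almost positive semidefinite. As in Koltchinskii and Giné (2000), we compare it with an integral operator. Define edge weights between sample indices and fresh covariates by
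$$
k(i,j)=K_{ij},\qquad k(i,x)=(x^\top g_i)(x^\top g_i'),\qquad k(x,\tilde x)=(x^\top G\tilde x)(x^\top G'\tilde x).
$$
Each weight is $O_\prec(N^{-1})$. The last kernel is positive semidefinite by the Schur product theorem. Hence so is the matrix
$$
L_{ij}=N^2E_{x,\tilde x}\{k(i,x)k(x,\tilde x)k(j,\tilde x)\}.
$$

Each of $\operatorname{tr}K^6$, $\operatorname{tr}(K^3L)$ and $\operatorname{tr}L^2$ is a sum of products of weights around a hexagon. The hexagons have zero, two and four fresh vertices, respectively, and each fresh vertex carries a factor $N$. Terms with a repeated sample index contribute $O_\prec(N^{-1})$ in total.

For distinct indices, enlarge their set to a set $\mathcal I$ of size six. By (A.7) and (A.8), each bilinear form in the product equals the corresponding form in $G^{(\mathcal I)}$ or $G'^{(\mathcal I)}$ up to $O_2(N^{-3/4})$. The six covariates are then independent, identically distributed, and independent of these two matrices. The three expected traces therefore agree up to $O_\prec(N^{-1/4})$, and
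$$
E\|K^3-L\|_F^2\prec N^{-1/4}.
$$

It follows that $\lambda_{\min}(K)\ge-N^{-1/30}$ with probability tending to one. Since $\|W\|\prec1$, we have $I+W^{1/2}KW^{1/2}\succeq I/2$ with probability tending to one. On that event,
$$
(I+KW)^{-1}=I-KW^{1/2}(I+W^{1/2}KW^{1/2})^{-1}W^{1/2}.
$$
As $\|K\|_F\prec1$, this inverse has norm $O_p(N^\epsilon)$.

**Step VII. Conclusion.** By (A.17) and Step VI,
$$
\|(I+KW)^{-1}K\pi-s\|=O_p(N^{1/2+\epsilon}\delta).
$$
The term subtracted in (2.2) thus equals $(2N)^{-1}\sum_i\pi_is_i+O_p(N^\epsilon\delta)$. By (A.9), (A.11) and (A.12), the averages of $\ell_i$, $\ell_i'$, $\ell_i\ell_i'$ and $\pi_is_i$ are within $O_2(\delta)$ of the expectations of $e$, $e'$, $ee'$ and $\Psi\Psi'x^\top\Sigma x$. Comparison with (A.16) proves the proposition. ∎

## Appendix D. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $F=\sqrt Na^\top(\hat\theta-E\hat\theta)$, and let $\bar F=\bar F(Z)$ be the left side of (2.1) minus its mean. Proposition 1 gives $EF^2\prec1$ and $E(F-\bar F)^2\prec\tau$. Hence
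$$
\operatorname{var}\bar F=\sigma_N^2+O_\prec(\tau^{1/2}).
$$
Proposition 2, applied to $(\tau,\tau)$, $(\tau,0)$ and $(0,0)$, gives $\hat\sigma^2=\operatorname{var}\bar F+O_p(N^\epsilon\delta\tau^{-2})$. ∎

**Proof of Theorem 2.** We first bound the variance from below and then prove normality.

**Step I.** We show that $1/\sigma_N\prec1$. Shifting the responses by $s\mathbf Xa$ changes $\beta(0)$ to $sa+\beta(-sa)$. Given the covariates, differentiate the expectation of $a^\top\beta$ under this shift at $s=0$. This gives
$$
E\Big\{F\sum_j(x_j^\top a)\varsigma_j\Big\}=-E\{a^\top(I-G)a\}.
$$
The score sum has bounded second moment by (A.1). On $\Omega$, we have $I-G\succeq c\,\mathbf X_A^\top\mathbf X_A$. Therefore
$$
\sigma_N\ge cE\Big\{1_\Omega\sum_{i\in A}(a^\top x_i)^2\Big\}. \tag{A.21}
$$

By the Paley–Zygmund inequality, $P(|a^\top X_i|\ge c_1)\ge c_1$ for some $c_1>0$. Since $Y$ is tight and $Em_i^2\le C$, there is a constant $M$ such that, with probability at least $1-c_1/2$,
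$$
P(|Y_i|\le M\mid X_i)\ge1/2,\qquad|m_i|+\|x_i\|^2\le M .
$$
On this event, $f(\cdot\mid X_i)\ge1/(4M)$ at some point of $[-M,M]$. By (A.1), the score is bounded at that point. Condition (C3) then gives $f\ge c_2>0$ throughout $[-M,M]$.

On the same event, the interval in (A.4) lies in $[-M,M]$. Its length is $\bar h(x_i)+O_2(\delta^2)$, which exceeds $N^{-\epsilon}$ with probability tending to one. None of these events involves $y_i$. Thus $P(i\in A,\ |a^\top X_i|\ge c_1)\ge cN^{-\epsilon}$, and (A.21) proves the claim. Together with Theorem 1 and its proof, this gives
$$
\hat\sigma^2/\sigma_N^2\to_p1,\qquad E(F-\bar F)^2/\sigma_N^2\to0 .
$$

**Step II.** It remains to prove normality of $\bar F$. We follow the method of Chatterjee (2008). Let $\nabla_k$ denote a variable minus its value when $z_k$ is replaced by $\tilde z_k$. Telescoping, and then exchanging $z_k$ with $\tilde z_k$, gives
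$$
E\{\bar Fg(\bar F)\}=\frac12\sum_kE\{\nabla_kg(\bar F)\,\nabla_k\bar F(Z^{[k]})\}.
$$
Put $T=\frac12\sum_k\nabla_k\bar F(Z)\nabla_k\bar F(Z^{[k]})$, so that $ET=\operatorname{var}\bar F$. Since $V-V^{(k)}\prec1$, each increment is $O_\prec(\tau^{-1}N^{-1/2})$. Hence
$$
|E\{\bar Fg(\bar F)\}-E\{Tg'(\bar F)\}|\prec\|g''\|_\infty N^{-1/2}\tau^{-3}.
$$

Let $\eta_k(z)$ be the difference between the functions $e$ for $t=0$ and $t=\tau$, fitted on $Z$ without observation $k$. Define $\eta_k'$ likewise on $Z^{[k]}$. By (A.9),
$$
\tau^2T=\frac1{2N}\sum_k\{\eta_k(z_k)-\eta_k(\tilde z_k)\}\{\eta_k'(z_k)-\eta_k'(\tilde z_k)\}+O_2(\delta).
$$
Apply (A.12) to the independent pairs $(z_k,\tilde z_k)$. The right side becomes $N^{-1}\sum_k\operatorname{cov}_z(\eta_k,\eta_k')+O_2(\delta)$. By (A.11), each summand is within $O_2(\delta)$ of a constant. Thus $(\operatorname{var}T)^{1/2}\prec\delta\tau^{-2}$.

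For a 1-Lipschitz test function, the solution of the normal Stein equation has first and second derivatives bounded by 2. Since $1/\operatorname{var}\bar F\prec1$, the Wasserstein distance between $\bar F/(\operatorname{var}\bar F)^{1/2}$ and $N(0,1)$ is
$$
O_\prec(\delta\tau^{-2}+N^{-1/2}\tau^{-3}).
$$
This tends to zero because $b<1/16$. Slutsky's theorem completes the proof. ∎
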